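\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mt}{m_{\mathrm{true}}}
\newcommand{\mc}{m_{\mathrm{cert}}}

\title{The price of the discriminative factorization\\ for finite families of black-box models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Helm, Ohata, and Priebe bound the number of random queries needed to classify black-box models by a union bound over the directions of a \emph{discriminative factorization}.
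We determine how far this bound can be from the truth when the model family is finite and the factorization is chosen optimally.
Suppose that $k$ i.i.d.\ queries from a pool of $M$ separate all the models with probability at least $1-\delta$, where $\delta\le 1/2$.
For fixed $k$ and $\delta$ and $M\to\infty$, the budget certified by the best factorization is $(1+o(1))\binom{k+1}{2}\ln M/\ln(1/\delta)$ in the worst case.
For $k\ge 100\ln(1/\delta)$ we find the worst case up to absolute constants for every $M\ge2$.
At $\delta=1/2$, the largest ratio of certified to true budget is $\Theta(\sqrt M)$, and it is $\sqrt r$ up to one logarithmic factor among families of discriminative rank at most $r$.
Minimal factorizations can be much worse: they may all require order $M\ln M$ queries when two suffice.
The same proofs show that the largest ratio of expectation threshold to threshold for a down-set on $M$ elements is $\Theta(\sqrt M)$.
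\end{abstract}

\section{Introduction}
An auditor with only API access to a generative model can infer its hidden properties by comparing its responses with those of labeled models. Each query has a cost, so the auditor needs to know how many to ask.

Helm, Ohata, and Priebe \cite{hop} answer with the discriminative factorization, which writes the dissimilarity between two models on a query as a nonnegative sum over directions. If a random query misses direction $\ell$ with probability $\rho_\ell$, then $m$ queries miss some direction with probability at most $\sum_\ell\rho_\ell^m$. This is the query term in both of their classification theorems. They state it for a factorization of minimal rank, but its proof applies to any factorization. Their bound can therefore be improved by choosing a better one, and it is natural to ask whether the best choice gives the right budget.

We show that for finite model families it always gives the right budget up to a square and a logarithm, and that this loss cannot be avoided. Call the number of random queries needed to separate all models with probability $1-\delta$ the \emph{true budget}. Call the least $m$ for which some factorization has $\sum_\ell\rho_\ell^m\le\delta$ the \emph{certified budget}. For finite families, a pool of $M$ queries, and $\delta\le1/2$, we prove the following.
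\begin{enumerate}
\item \textbf{The worst-case certified budget.} If the true budget is at most $k$, the certified budget is at most $\lceil\binom{k+1}{2}\ln(3M/\delta)/\ln(1/\delta)\rceil$. For every fixed $k$ and $\delta$, this is attained as $M\to\infty$, including the leading constant. A second bound is tight up to absolute constants whenever $k\ge100\ln(1/\delta)$ and $M\ge2$.
\item \textbf{The largest overestimate.} The largest ratio of the two budgets is $\Theta(1+\sqrt{M/\ln(1/\delta)})$. At $\delta=1/2$ and discriminative rank at most $r$, the largest ratio is $\Omega(\sqrt r)$ and $O(\sqrt r\ln(2r))$, with no dependence on $M$.
\item \textbf{The cost of minimality.} These guarantees need non-minimal factorizations. There is a family with true budget $2$ at $\delta=1/2$ for which every minimal factorization requires at least $(M-1)\ln(2M)$ uniform queries.
\end{enumerate}

\subsection{Related work}
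\paragraph{Inference on black-box models.}
Representations built from embedded responses can be estimated consistently \cite{acharyya} and used for model-level prediction \cite{helm25,helm26}. The closest work is \cite{hop}, which gives a sufficient budget for a given factorization but does not prove a comparison with the true budget. We use its setting, and our examples borrow the parity labels of its synthetic experiment.

\paragraph{Thresholds and union bounds.}
For increasing properties, Park and Pham \cite{pp} proved the conjecture of Kahn and Kalai \cite{kk} that the best union bound locates the threshold up to a logarithm; see also \cite{pr}. Failure to separate models is a decreasing property, and for these Gunby, He, and Narayanan \cite{ghn} showed that the gap can be polynomial. Their example, triangle-free graphs, has gap $M^{1/4}$ up to logarithms on a ground set of size $M$. Warnke \cite{warnke} extended the polynomial gap to other forbidden subgraphs. Corollary~\ref{cor:down} shows that the largest gap has order $\sqrt M$. We know of no earlier upper bound of this order.

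\paragraph{Containers.}
Our upper bounds cover the failing query sets by sets determined by short fingerprints. This is the idea of the container method \cite{kw,bms,st}, and the scanning procedure in Appendix~\ref{app:all} follows Kleitman and Winston \cite{kw}. The nearest container lemma is Theorem~B of Campos and Samotij \cite{cs}, which describes containers through the probability that a random subset is independent. We need a weighted sum over containers under an arbitrary query distribution, and we need the containers to come from an exact nonnegative factorization. Our lower bounds use the greedy clique process in a random graph \cite{gm} and consistency between partial assignments, as in \cite{fglss}.

\section{Motivation and setting}
Let $\cQ$ be a set of $M$ queries and $\Pi$ a distribution that gives each of them positive mass. A model $f\in\cF$ answers a query with an element of a finite output space, which a map $g$ embeds in Euclidean space. Write $P_f(q)$ for the distribution of the embedded response, and identify models for which these distributions agree on all queries. The query-model matrix has entries
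\[
E_{q,(f,f')}=d_P^2\bigl(P_f(q),P_{f'}(q)\bigr).
\]
We take $d_P^2$ to be the energy distance. The upper bounds hold for any metric $d_P$. The lower bounds use only that the dissimilarity between point masses at $x$ and $x'$ is $h(\|x-x'\|)$, with $h$ strictly increasing and $h(0)=0$.

\begin{assumption}[Finite family]\label{ass:finite}
Throughout, $2\le|\cF|<\infty$.
\end{assumption}
Finiteness is automatic for deterministic (temperature-zero) models and for any observed collection. We call $(\cQ,\Pi,\cF,g)$ an \emph{instance}.

The \emph{support} of a pair of distinct models is $\{q:E_{q,(f,f')}>0\}$. A query set \emph{separates} $\cF$ if it meets every support. Let $p_m$ be the probability that $m$ i.i.d.\ queries from $\Pi$ do not separate $\cF$.

\paragraph{Factorizations.}
A discriminative factorization of rank $r$ \cite{hop} consists of weights $\alpha_\ell:\cQ\to[0,1]$ and sensitivities $\phi_\ell:\cF\times\cF\to[0,\infty)$ such that
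\[
E_{q,(f,f')}=\sum_{\ell=1}^r\alpha_\ell(q)\,\phi_\ell(f,f').
\]
The least possible $r$ is the \emph{discriminative rank}, and a factorization attaining it is \emph{minimal}. The \emph{trivial} factorization has rank $M$ and uses the indicators of single queries as weights. Direction $\ell$ has zero-set $\cZ_\ell=\{q:\alpha_\ell(q)=0\}$, and $\rho_\ell=\Pi(\cZ_\ell)$. If two distinct models agree on a query set $Q$, then $Q\subseteq\cZ_\ell$ for every $\ell$ to which the pair has positive sensitivity. So every factorization satisfies
\begin{equation}\label{eq:union}
p_m\le\sum_\ell\rho_\ell^m .
\end{equation}

\subsection{Motivating example: paired queries}\label{sec:example}
Split $M=2N$ equally likely queries into $N$ pairs. Suppose that a query set separates the models exactly when it contains both members of some pair. (Lemma~\ref{lem:realize} constructs such models.) By the birthday argument, $O(\sqrt M)$ queries succeed with probability $1/2$.

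Now fix any factorization, and let $I$ contain one uniformly random query from each pair. The set $I$ never separates the models, so it always lies in a zero-set. For any fixed $Z\subseteq\cQ$, independence and the AM--GM inequality give $\PP[I\subseteq Z]\le\Pi(Z)^N$. Hence
\[
\sum_\ell\rho_\ell^N\ge\sum_\ell\PP[I\subseteq\cZ_\ell]\ge1 .
\]
Every instance of \eqref{eq:union} is thus vacuous up to $m=M/2$. After complementation, this set system is the dual tribes example in \cite{kk} with blocks of size two. We will show that its ratio, of order $\sqrt M$, is the largest possible.

\subsection{Separation and classification risk}
Given a distribution of models with binary labels, let $L^*(Q)$ be the Bayes risk of predicting the label from $(P_f(q))_{q\in Q}$. A zero-stress multidimensional scaling records which models agree on $Q$. Since $\cF$ is finite, a majority vote among the agreeing labeled models attains $L^*(Q)$ as their number grows. We study this limit, in which the sample term of \cite{hop} vanishes.

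For $Q$ consisting of $m$ i.i.d.\ queries,
\begin{equation}\label{eq:risk}
\tfrac12\,p_m\ \le\ \sup\ \PP_Q\bigl[L^*(Q)>L^*(\cQ)\bigr]\ \le\ p_m,
\end{equation}
where the supremum is over balanced binary tasks on $\cF$. The upper bound holds because a separating set identifies the model. For the lower bound, choose a uniformly random non-constant labeling of $\cF$ and spread mass $1/2$ evenly over each class, so that $L^*(\cQ)=0$. If two distinct models agree on $Q$, they receive different labels with probability at least $1/2$, and then $L^*(Q)>0$. Averaging gives a labeling for which this happens with probability at least $p_m/2$.

A factorization does not depend on the labels. By \eqref{eq:risk}, $p_m$ is within a factor of two of the best label-independent bound on the probability of excess risk.

\section{The certified budget}
Let $\delta\in(0,1/2]$ and write $\lambda=\ln(1/\delta)$.

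\begin{definition}
The \textup{true budget} $\mt(\delta)$ of an instance is the least $m$ with $p_m\le\delta$. Its \textup{certified budget} $\mc(\delta)$ is the least integer $m$ for which some discriminative factorization, of any rank, has $\sum_\ell\rho_\ell^m\le\delta$. Let $B(k,M,\delta)$ be the largest certified budget among instances with at most $M$ queries and $\mt(\delta)\le k$.
\end{definition}

By \eqref{eq:union}, $\mt\le\mc$. An upper bound on $B$ shows how good the bound of \cite{hop} can always be made. A lower bound on $B$ limits every choice of factorization at once.

\subsection{Theoretical results}
All results are under Assumption~\ref{ass:finite} and are proved in Appendix~\ref{app}. We begin with a fixed true budget and a large query pool.

\begin{theorem}\label{thm:exact}
For all integers $k,M\ge1$,
\[
B(k,M,\delta)\le\left\lceil\binom{k+1}{2}\frac{\ln(3M/\delta)}{\lambda}\right\rceil .
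\]
For fixed $k$ and $\delta$, as $M\to\infty$,
\[
B(k,M,\delta)=(1+o(1))\binom{k+1}{2}\frac{\ln M}{\lambda}.
\]
\end{theorem}

To see where the coefficient comes from, let $\theta=\delta^{1/(1+2+\dots+k)}$. The proof builds a factorization that has, for each $j\le k$, at most $2M^j$ directions with zero-set probability at most $\theta^j$. All $k$ groups become negligible at the same point, when $M\theta^m$ is small.

The next result allows $k$ and $\lambda$ to grow with $M$.

\begin{theorem}\label{thm:all}
Let
\[
\Lambda=\frac{k^2}{\lambda}\,\ln\Bigl(1+\frac{\sqrt{M\lambda}}{k}\Bigr).
\]
For all $k,M\ge1$, we have $B(k,M,\delta)\le\lceil4k+13\Lambda\rceil$. If $M\ge2$ and $k\ge100\lambda$, then $B(k,M,\delta)\ge\max\{k,\Lambda/1024\}$.
\end{theorem}

At constant $\delta$, the worst case has order $k^2\ln(2M/k^2)$ for $k\le\sqrt M$ and order $k\sqrt M$ for larger $k$. The logarithm disappears at the transition, which gives the exact order of the largest ratio.

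\begin{corollary}\label{cor:ratio}
Among instances with at most $M\ge2$ queries, the supremum of $\mc(\delta)/\mt(\delta)$ is $\Theta(1+\sqrt{M/\lambda})$, with absolute constants.
\end{corollary}

The lower bounds use deterministic models, an injective $g$, and a balanced task for which $L^*(Q)=0$ if $Q$ separates and $L^*(Q)=1/2$ otherwise. They therefore apply to both the chance-level bound and the Bayes-risk bound of \cite{hop}.

The query pool may be enormous while the discriminative rank is small. In that case the rank can replace $M$, at the cost of a logarithm.

\begin{theorem}\label{thm:rank}
Every instance of discriminative rank at most $r$ satisfies
\[
\mc(1/2)\le\bigl\lceil40\sqrt r\,\ln(2r)\,\mt(1/2)\bigr\rceil .
\]
For every $r\ge2$, some such instance has $\mc(1/2)\ge c\sqrt r\,\mt(1/2)$, where $c>0$ is an absolute constant.
\end{theorem}

The factorizations behind these upper bounds contain many redundant directions. Some redundancy is necessary.

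\begin{proposition}\label{prop:minimal}
For every $M\ge2$ there is an instance with $M$ equally likely queries and $p_m=M^{1-m}$ for $m\ge1$, in which every minimal factorization has $\sum_\ell\rho_\ell^m=M(1-1/M)^m$.
\end{proposition}

At $\delta=1/2$ this instance has true budget $2$. Its minimal factorizations require at least $(M-1)\ln(2M)$ queries, whereas Theorem~\ref{thm:exact} supplies a factorization that certifies $\lceil3\log_2(6M)\rceil$.

\subsection{A consequence for down-set thresholds}
Let $X$ have $M$ elements, and let $\mathcal D$ be a family of subsets of $X$ that is closed under taking subsets, with $\emptyset\in\mathcal D$ and $X\notin\mathcal D$. Its \emph{threshold} $p_c$ is the $p$ at which a $p$-random subset lies in $\mathcal D$ with probability $1/2$. Its \emph{expectation threshold} $p_E$ is the least $p$ for which there is a family of sets $Z$, with each member of $\mathcal D$ contained in one of them, such that $\sum_Z(1-p)^{|X\setminus Z|}\le1/2$.

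\begin{corollary}\label{cor:down}
There is an absolute constant $C$ such that every such down-set satisfies
\[
p_E\le CMp_c^2\ln\Bigl(1+\frac1{p_c\sqrt M}\Bigr)\le C\sqrt M\,p_c .
\]
For every $M\ge2$, some down-set has $p_E\ge\frac13\sqrt M\,p_c$.
\end{corollary}

\section{Discussion}
For finite model families, whenever few random queries suffice, some discriminative factorization certifies a budget that is at most quadratically larger, up to a logarithm. In the worst case no factorization does better. The paired example shows the obstruction. Success there comes from a coincidence between two queries, while each term $\rho_\ell^m$ tests the queries one at a time. Proposition~\ref{prop:minimal} shows that rank can also be the wrong quantity to minimize, since lowering it may force every direction onto a single query.

\subsection*{Limitations and future work}
\textit{(i) Dependence on the rank.} The two bounds in Theorem~\ref{thm:rank} differ by a factor of order $\ln(2r)$. We do not know whether this factor is needed.

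\textit{(ii) Computation.} We prove that good factorizations exist. We give no efficient way to find them or to estimate them from a pilot set, and their sensitivities need not be of negative type.

\textit{(iii) Particular tasks.} The upper bounds compare the certified budget with the budget for separating all models. A particular labeling, or a fixed tolerance for excess risk, may need fewer queries.

\textit{(iv) Size of the examples.} The lower bounds use very large model families and embedding dimensions. They make no claim about the gap in real auditing tasks.

\appendix
\section{Theoretical results}\label{app}
We first prove three lemmas. The first two give the upper bounds and the third gives the examples.

\subsection{Three lemmas}
A factorization \emph{of a set of pairs} is one that reproduces the columns of $E$ indexed by those pairs. Factorizations of disjoint sets of pairs can be combined: take all their directions, and set each sensitivity to zero outside its own set. Pairs $(f,f)$ receive zero sensitivities.

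\begin{lemma}[Merging directions]\label{lem:merge}
Let $(\alpha,\phi)$ be a rank-$r$ factorization of a set $\mathcal P$ of pairs of distinct models. Let $\mathcal T$ be a family of sets of directions. Suppose that for each pair in $\mathcal P$ there is $T\in\mathcal T$ such that the pair has positive sensitivity to every $\ell\in T$. Then $\mathcal P$ has a factorization whose zero-set probabilities $\rho'_i$ satisfy, for all $m\ge1$,
\[
\sum_i(\rho'_i)^m\le(r+1)\sum_{T\in\mathcal T}\Pi\Bigl(\bigcap_{\ell\in T}\cZ_\ell\Bigr)^m .
\]
In particular, if every support contains a member of a family $\cS$ of query sets, then the instance has a factorization with
\begin{equation}\label{eq:cover}
\sum_i(\rho'_i)^m\le(M+1)\sum_{S\in\cS}(1-\Pi(S))^m .
\end{equation}
\end{lemma}

\begin{proof}
Since $\mathcal P$ is finite, there is $t>0$ that is at most every positive sensitivity, and there is $\epsilon>0$ with $\epsilon\sum_\ell\phi_\ell\le t$ for every pair. Put $b_T=\sum_{\ell\in T}\alpha_\ell$. For each $T\in\mathcal T$, use the $r+1$ weight functions
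\[
b_T,\quad\alpha_1+\epsilon b_T,\quad\dots,\quad\alpha_r+\epsilon b_T .
\]
Each has its zero-set inside $\bigcap_{\ell\in T}\cZ_\ell$. Given a pair, choose $T$ as in the hypothesis and set $c_\ell=\phi_\ell-t\one[\ell\in T]\ge0$. Then
\[
\sum_\ell\phi_\ell\alpha_\ell=\sum_\ell c_\ell(\alpha_\ell+\epsilon b_T)+\Bigl(t-\epsilon\sum_\ell c_\ell\Bigr)b_T,
\]
and all coefficients are nonnegative. Rescaling puts the weights in $[0,1]$. For \eqref{eq:cover}, apply this to the trivial factorization with $\mathcal T=\cS$.
\end{proof}

For the second lemma, let $\Omega$ be a finite set and assign a subset $A_q\subseteq\Omega$ to each query. Fix a family of subsets of $\Omega$, called \emph{goals}, and a number $\beta(U)\in(0,1)$ for each $U\subseteq\Omega$. By downward induction on $|U|$, define
\[
W(U)=\{q:\ A_q\not\subseteq U\text{ and }U\cup A_q\text{ is viable}\},
\]
and call $U$ \emph{viable} if it is a goal or $\Pi(W(U))\ge1-\beta(U)$. A \emph{fingerprint} is a viable set that is not a goal. Thus every fingerprint has $1-\Pi(W(U))\le\beta(U)$.

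\begin{lemma}[Fingerprints]\label{lem:viable}
Let $q_1,\dots,q_k$ be i.i.d.\ from $\Pi$, with $k\ge1$, and let $U_j=A_{q_1}\cup\dots\cup A_{q_j}$. Suppose that $\beta(U_j)\ge\beta_j>0$ always holds for $0\le j<k$, and that
\[
\PP[U_k\text{ is not a goal}]\le\beta_0\beta_1\cdots\beta_{k-1}.
\]
Then:
\begin{enumerate}
\item[(a)] the empty set is viable;
\item[(b)] every fingerprint is a proper subset of a goal;
\item[(c)] if $D\subseteq\Omega$ meets every goal, there is a fingerprint $U$ such that $A_q\cap D\ne\emptyset$ for all $q\in W(U)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $U_j$ is not viable, then $q_{j+1}\notin W(U_j)$ with conditional probability greater than $\beta_j$, and in that case $U_{j+1}$ is not viable either. If $U_0=\emptyset$ were not viable, $U_k$ would fail to be viable with probability greater than $\prod_j\beta_j$. Goals are viable, so this contradicts the hypothesis.

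(b) A fingerprint $U$ has $W(U)\ne\emptyset$, so it is a proper subset of a viable set. Repeat until a goal is reached.

(c) By (a), there is a maximal viable set $U$ disjoint from $D$. It is not a goal. For $q\in W(U)$, the set $U\cup A_q$ is viable and strictly larger, so $A_q$ meets $D$.
\end{proof}

\begin{lemma}[Realization]\label{lem:realize}
Let $\cI$ be a nonempty family of proper subsets of $\cQ$. There are a finite family of deterministic models, an injective embedding, and a balanced task such that:
\begin{enumerate}
\item[(a)] if $Q$ lies in a member of $\cI$, then $Q$ does not separate and $L^*(Q)=1/2$; otherwise $Q$ separates and $L^*(Q)=0$;
\item[(b)] for each $I\in\cI$, the set $\cQ\setminus I$ is a support, and every factorization has at least $|\cQ\setminus I|$ directions $\ell$ with $I\subseteq\cZ_\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathcal A=\{(I,u):I\in\cI,\ u\in\cQ\setminus I\}$. The output space is $\{0,1,2\}^{\mathcal A}$, and $g$ is its inclusion in $\mathbb R^{\mathcal A}$. For $\omega\in\{0,1\}^{\mathcal A}$, define the model $f_\omega$ by
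\[
f_\omega(q)_{(I,u)}=\omega_{(I,u)}\bigl(\one[q\notin I]+\one[q=u]\bigr).
\]
Draw $\omega$ uniformly and label it by its parity. If $Q$ lies in no member of $\cI$, the responses on $Q$ determine $\omega$. If $Q\subseteq I\in\cI$, they do not depend on the bits $\omega_{(I,u)}$, so they are independent of the parity. This proves (a).

Two models that differ only in $\omega_{(I,u)}$ have the column
\[
h(1)\one_{\cQ\setminus I}+(h(2)-h(1))\one_{\{u\}},
\]
whose support is $\cQ\setminus I$. As $u$ varies, these columns restricted to $\cQ\setminus I$ form a positive definite matrix, so they are linearly independent. By nonnegativity, each is a combination of weight functions that vanish on $I$. There must be at least $|\cQ\setminus I|$ such functions.
\end{proof}

We use the lemma as follows. Suppose that $s,\kappa>0$ and that a random $I\in\cI$ satisfies $\PP[I\subseteq Z]\le\kappa\,\Pi(Z)^s$ for every $Z\subseteq\cQ$. By (b), every factorization and every $m\le s$ then satisfy
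\begin{equation}\label{eq:spread}
\sum_\ell\rho_\ell^m\ge\sum_\ell\rho_\ell^s\ge\frac1\kappa\sum_\ell\PP[I\subseteq\cZ_\ell]\ge\frac{\EE|\cQ\setminus I|}{\kappa}.
\end{equation}
If the right side exceeds $\delta$, then $\mc(\delta)>s$.

\subsection{Fixed true budget (Theorem~\ref{thm:exact})}
\begin{proof}[Proof of the upper bound]
Assume $p_k\le\delta$, and put $\theta=\delta^{1/\binom{k+1}{2}}$. Apply Lemma~\ref{lem:viable} with $\Omega=\cQ$, $A_q=\{q\}$, and $\beta(U)=\theta^{|U|+1}$. The goals are the separating sets of size at most $k$. Since $|U_j|\le j$, we may take $\beta_j=\theta^{j+1}$, and these numbers have product $\delta$.

Every support meets every goal. By (c), it contains $W(U)$ for some fingerprint $U$, and by (b), $|U|\le k-1$. There are at most $M^j$ fingerprints of size $j$. So \eqref{eq:cover} gives a factorization with
\[
\sum_\ell\rho_\ell^m\le(M+1)\sum_{j=0}^{k-1}M^j\theta^{(j+1)m}\le2\sum_{j\ge1}(M\theta^m)^j .
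\]
For the stated $m$ we have $M\theta^m\le\delta/3$, and the right side is at most $\delta$.
\end{proof}

\begin{proof}[Proof of the lower bound]
Fix $\epsilon\in(0,1)$ and $\theta\in(0,1)$ with $\theta^{\binom{k+1}{2}}<\delta$. Set
\[
N=M-2,\qquad\xi=(\ln N)^{-3},\qquad b=\lceil(\ln N)^8\rceil,\qquad s=\Bigl\lfloor\frac{(1-\epsilon)\ln N}{\ln(1/\theta)}\Bigr\rfloor .
\]
Then $N\theta^s\ge N^\epsilon$. All estimates below are for sufficiently large $N$.

\emph{Step 1: a graph.} In a graph on $[N]$, call a vertex \emph{typical} for $Y\subseteq[N]$ if its number of neighbors in $Y$ lies between $(1-\xi)\theta|Y|$ and $(1+\xi)\theta|Y|$. We claim that there is a graph in which every $Y$ with $|Y|\ge N^{\epsilon/2}$ has fewer than $b$ atypical vertices.

Include each edge independently with probability $\theta$. Suppose that such a $Y$ has a set $R$ of $b$ atypical vertices. Put $Y'=Y\setminus R$ and $y=|Y'|\ge N^{\epsilon/2}/2\ge b$. For each vertex of $R$, the number of neighbors in $Y'$ differs from $\theta y$ by at least $\xi\theta|Y|-b\ge\xi\theta y/2$. For fixed disjoint $R$ and $Y'$, these $b$ events are independent, and the Chernoff bound gives each probability at most $2e^{-\xi^2\theta y/12}$. The probability that the claim fails is therefore at most
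\[
\sum_{y\ge b}N^{b+y}\,2^b\,e^{-b\xi^2\theta y/12}\le\sum_{y\ge1}\bigl(2N^2e^{-\theta(\ln N)^2/12}\bigr)^y=o(1).
\]
Fix a graph with the claimed property.

\emph{Step 2: a random clique.} Let $Y_0=[N]$. For $0\le j<s$, choose $v_{j+1}$ uniformly among the vertices of $Y_j$ that are typical for $Y_j$, and let $Y_{j+1}$ be its set of neighbors in $Y_j$. By induction,
\begin{equation}\label{eq:size}
|Y_j|\ge((1-\xi)\theta)^jN\ge\tfrac12N^\epsilon\theta^{j-s}\qquad(0\le j\le s).
\end{equation}
The process is thus well defined and produces a clique $C=\{v_1,\dots,v_s\}$. We claim that for every $Z\subseteq[N]$,
\begin{equation}\label{eq:clique}
\PP[C\subseteq Z]\le2\max\{\xi,|Z|/N\}^s .
\end{equation}

Put $z_j=\max\{\xi,|Z\cap Y_j|/|Y_j|\}$ and $\gamma=(1+\xi)^2/(1-\xi)$. Condition on $v_1,\dots,v_j$ and write $t=s-j\ge1$. Choose $Y$ with $Z\cap Y_j\subseteq Y\subseteq Y_j$ and $|Y|=\lceil z_j|Y_j|\rceil$. By \eqref{eq:size},
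\[
N^{\epsilon/2}\le|Y|\le(1+\xi)z_j|Y_j| .
\]
Since $|Y_{j+1}|\ge(1-\xi)\theta|Y_j|$, we always have $z_{j+1}\le\gamma z_j/\theta$. If $v_{j+1}$ is typical for $Y$, we have the stronger bound $z_{j+1}\le\gamma z_j$.

There are at least $|Y_j|-b$ choices for $v_{j+1}$. At most $z_j|Y_j|$ of them lie in $Z$, and at most $b$ are atypical for $Y$. Therefore
\[
\EE\bigl[\one[v_{j+1}\in Z]\,z_{j+1}^{t-1}\mid v_1,\dots,v_j\bigr]
\le\frac{z_j|Y_j|+b\theta^{-t}}{|Y_j|-b}\,(\gamma z_j)^{t-1}\le(\gamma z_j)^t .
\]
The last inequality uses $b\theta^{-t}/|Y_j|\le2bN^{-\epsilon}\le\xi^2\le\xi z_j$, which follows from \eqref{eq:size}. Applying this bound for $j=s-1,\dots,0$ gives $\PP[C\subseteq Z]\le\gamma^{s(s+1)/2}z_0^s$. Since $s^2\xi\to0$, this proves \eqref{eq:clique}.

\emph{Step 3: the instance.} Let $\cQ=[N]\cup\{o,u\}$. Give $u$ mass $1-\theta$, give $o$ mass $\theta\xi$, and spread the remaining mass $\theta(1-\xi)$ evenly over $[N]$. Apply Lemma~\ref{lem:realize} to the sets $C\cup\{o\}$, where $C$ ranges over the cliques of size $s$.

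Draw $k$ uniform vertices one at a time. Call a draw \emph{exceptional} if it repeats a vertex or is atypical for the common neighborhood of the earlier draws. If none of the first $j<k$ draws is exceptional, their common neighborhood has size between $((1-\xi)\theta)^jN$ and $((1+\xi)\theta)^jN$. The next draw is then exceptional with probability at most $(b+k)/N$. So the set of drawn vertices is a clique with probability at most
\[
((1+\xi)\theta)^{\binom k2}+k(b+k)/N=\theta^{\binom k2}+o(1).
\]
A sample of $k$ queries that fails to separate must avoid $u$, and must either contain $o$ or form a clique. Hence
\[
p_k\le\theta^k\bigl(k\xi+\theta^{\binom k2}+o(1)\bigr)=\theta^{\binom{k+1}{2}}+o(1)\le\delta .
\]

Now let $I=C\cup\{o\}$, with $C$ from Step 2. If $o\notin Z$, then $\PP[I\subseteq Z]=0$. If $o\in Z$ and $z=|Z\cap[N]|/N$, then $\Pi(Z)\ge\theta(\xi+(1-\xi)z)\ge\theta\max\{\xi,z\}$. By \eqref{eq:clique}, we may use \eqref{eq:spread} with $\kappa=2\theta^{-s}$. Its right side is $\theta^s(M-s-1)/2\ge N^\epsilon/4>\delta$. Thus $B(k,M,\delta)>s$, and
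\[
\liminf_{M\to\infty}\frac{B(k,M,\delta)}{\ln M}\ge\frac{1-\epsilon}{\ln(1/\theta)} .
\]
Let $\epsilon\downarrow0$ and $\theta\uparrow\delta^{1/\binom{k+1}{2}}$.
\end{proof}

\subsection{Growing true budget (Theorem~\ref{thm:all} and Corollary~\ref{cor:ratio})}\label{app:all}
Write $a=k^2/\lambda$ and $x=\sqrt{M\lambda}/k$. Then $M=ax^2$ and
\begin{equation}\label{eq:Lambda}
\Lambda=a\ln(1+x)\le ax=k\sqrt{M/\lambda}.
\end{equation}

\begin{proof}[Proof of the upper bound]
Assume $p_k\le\delta$. For $U\subseteq\cQ$, define
\[
c(U)=\prod_{q\in U}\Bigl(1+\frac1{\Lambda\Pi(q)}\Bigr),\qquad\text{and put}\qquad K=\frac{3(1+x)^{2k}}{\delta},\qquad\beta=\delta^{1/(2k)} .
\]
Take $\Omega=\cQ$, $A_q=\{q\}$, and $\beta(U)=\beta$. The goals are the separating sets with $c(U)\le K$. Since $\ln(1+x)\ge x/(1+x)$, we have $M/\Lambda\le x(1+x)$, and so
\[
\EE\,c(U_k)\le(1+M/\Lambda)^k\le(1+x)^{2k}.
\]
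By Markov's inequality, $U_k$ fails to be a goal with probability at most $\delta+\delta/3\le\sqrt\delta=\beta^k$. Lemma~\ref{lem:viable} applies. In particular, $\emptyset$ is viable and every fingerprint has $c(U)\le K$.

Fix an order on $\cQ$ and consider the following procedure, with input $J\subseteq\cQ$. Start with $U=S=\emptyset$. While $W(U)\not\subseteq S$, take the first $q\in W(U)\setminus S$; add it to $S$ if $q\in J$, and to $U$ otherwise. Each step enlarges $U\cup S$, so the procedure stops. Its output $(U,S)$ has $U$ viable, $U\cap J=\emptyset$, and $W(U)\subseteq S\subseteq J$.

If $J$ is a support, then $U$ does not separate, so $U$ is a fingerprint. Hence $1-\Pi(S)\le\beta$ and $c(U)\le K$. Let $\cS$ be the family of sets $S$ obtained from supports.

Any input $J'$ with $S\subseteq J'$ and $U\cap J'=\emptyset$ gives the same run, and so the same output $(U,S)$. Let $J'$ contain each query $q$ independently with probability $e^{-\Lambda\Pi(q)}$. Since $1-e^{-y}\ge y/(1+y)$ for $y\ge0$, this random input gives the output $(U,S)$ with probability at least
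\[
e^{-\Lambda\Pi(S)}\prod_{q\in U}\bigl(1-e^{-\Lambda\Pi(q)}\bigr)\ge\frac{e^{-\Lambda\Pi(S)}}{c(U)} .
\]
As in Kraft's inequality, the probabilities of distinct outputs sum to at most one. We have shown that every support contains a member of $\cS$, and that
\begin{equation}\label{eq:kraft}
\sum_{S\in\cS}e^{-\Lambda\Pi(S)}\le K,\qquad 1-\Pi(S)\le\beta\quad\text{for all }S\in\cS .
\end{equation}

Let $m\ge4k+13\Lambda$. Then $(1-\Pi(S))^m\le e^{-\Lambda\Pi(S)}\beta^{4k+12\Lambda}$, and $\beta^{4k+12\Lambda}=\delta^2(1+x)^{-6k}$. By \eqref{eq:cover} and \eqref{eq:kraft}, some factorization has
\[
\sum_\ell\rho_\ell^m\le2MK\delta^2(1+x)^{-6k}=\frac{6M\delta}{(1+x)^{4k}}\le\delta .
\]
The last step uses $(1+x)^{4k}\ge(1+kx)^4\ge16k^2x^2=16M\lambda\ge6M$.
\end{proof}

For the lower bound we use samples of Poisson size. Such a size, if its mean is at most $k/2$, is at most $k$ with probability at least $1/2$. Since $p_m$ is non-increasing in $m$, any such sample satisfies
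\begin{equation}\label{eq:poisson}
p_k\le2\,\PP[\text{the Poisson sample does not separate}] .
\end{equation}

\begin{proof}[Proof of the lower bound]
First take two queries, give one of them, $o$, mass $\delta^{1/k}$, and apply Lemma~\ref{lem:realize} to $\cI=\{\{o\}\}$. This instance has $\mc(\delta)\ge\mt(\delta)=k$, so $B\ge k$. If $M<8192\lambda$, then $\Lambda<91k$ by \eqref{eq:Lambda}, and we are done.

Assume $M\ge8192\lambda$. The hypothesis $k\ge100\lambda$ gives $a\ge8192\lambda$ as well. Set
\[
N=\Bigl\lfloor\frac{\min\{a,M\}}{256}\Bigr\rfloor\ge\frac{\min\{a,M\}}{512}\ge16\lambda,\qquad\eta=16\sqrt{N/a}\le1 .
\]
Let $w=1$ if $x\le1$, and $w=1+\lfloor\log_2x\rfloor$ otherwise.

\emph{The instance.} Consider $N$ binary tables, each of size $w\times w$. A \emph{guess} specifies a table, one of its $2w$ rows and columns, and a string in $\{0,1\}^w$ for that row or column. The queries are the guesses, which share mass $\eta$ equally, and, if $\eta<1$, one more query $o$ of mass $1-\eta$. There are at most $2Nw2^w+1\le N4^w+1\le5N\max\{1,x^2\}\le M$ queries. For each filling of the tables, let $I$ consist of the correct guesses and $o$, if present. Apply Lemma~\ref{lem:realize} to these sets.

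\emph{The true budget.} Two contradictory guesses lie in no set $I$, so any sample containing them separates. Take a Poisson sample of mean size $k/2$. The numbers of row guesses and column guesses in the tables are independent Poisson variables of mean
\[
\mu=\frac{\eta k}{4N}=4\sqrt{\lambda/N}\le1 .
\]
If a table receives both kinds, its first row guess and first column guess disagree at their crossing with probability $1/2$. So the tables independently contain a contradiction, each with probability at least $(1-e^{-\mu})^2/2\ge\mu^2/8$. By \eqref{eq:poisson}, $p_k\le2e^{-N\mu^2/8}=2\delta^2\le\delta$.

\emph{The certified budget.} Fill the tables uniformly at random, and fix $Z\subseteq\cQ$. We may assume that $Z$ contains $o$, if present, since otherwise $\PP[I\subseteq Z]=0$. Let $z_{\rm row}$ and $z_{\rm col}$ be the fractions of row guesses and column guesses that lie in $Z$, and let $z$ be their average. The $Nw$ rows are independent and uniform, so AM--GM gives $\PP[I\subseteq Z]\le z_{\rm row}^{Nw}$. The same holds for columns. Also $\Pi(Z)=1-\eta+\eta z\ge z^\eta$, by weighted AM--GM. Therefore
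\[
\PP[I\subseteq Z]\le\min\{z_{\rm row},z_{\rm col}\}^{Nw}\le z^{Nw}\le\Pi(Z)^{Nw/\eta} .
\]
By \eqref{eq:spread} with $\kappa=1$, we get $\mc(\delta)>Nw/\eta$.

If $x\le1$, then $N\ge M/512$, so
\[
\frac{Nw}{\eta}=\frac{\sqrt{aN}}{16}\ge\frac{ax}{16\sqrt{512}}\ge\frac{\Lambda}{1024}.
\]
If $x>1$, then $N\ge a/512$ and $1+x\le2^{w+1}\le e^{2w}$, so $Nw/\eta\ge Nw\ge\Lambda/1024$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ratio}]
For the upper bound, use Theorem~\ref{thm:all} with $k=\mt(\delta)$ and apply \eqref{eq:Lambda}. For the lower bound, choose an integer $k\ge\max\{100\lambda,\sqrt{M\lambda}\}$. Then $x\le1$, so $\Lambda\ge(\ln2)\,k\sqrt{M/\lambda}$. Theorem~\ref{thm:all} gives an instance with $\mt\le k$ and $\mc\ge\max\{k,\Lambda/1024\}$.
\end{proof}

\subsection{Dependence on the rank (Theorem~\ref{thm:rank})}
\begin{proof}
The lower bound follows from Corollary~\ref{cor:ratio} with $M=r$, since the discriminative rank is at most the number of queries.

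For the upper bound, let $k=\mt(1/2)$ and fix a factorization $(\alpha,\phi)$ of rank at most $r$. Put $\tau=1/(k\sqrt r)$, and let $\Omega=\{\ell:1-\rho_\ell<\tau\}$ be the set of rare directions. For a pair of distinct models, let $D=\{\ell:\phi_\ell>0\}$. We factorize two sets of pairs separately.

\emph{Pairs with $D\not\subseteq\Omega$.} Apply Lemma~\ref{lem:merge} with $\mathcal T=\{\{\ell\}:\ell\notin\Omega\}$. The resulting directions contribute at most $(r+1)re^{-m\tau}$ to the sum in \eqref{eq:union}.

\emph{Pairs with $D\subseteq\Omega$.} Let $A_q=\{\ell\in\Omega:\alpha_\ell(q)>0\}$. Call a subset of $\Omega$ \emph{small} if it has at most $4\sqrt r$ elements. There are at most $R=(2r)^{4\sqrt r}$ small sets. The goals are the small sets that meet $D$ for every pair with $D\subseteq\Omega$.

If $q_1,\dots,q_k$ separate, then $U_k$ meets every such $D$. Also $\EE|U_k|\le kr\tau=\sqrt r$. By Markov's inequality, $U_k$ fails to be a goal with probability at most $1/2+1/4$. So Lemma~\ref{lem:viable} applies with the constant $\beta=(3/4)^{1/k}$. Every viable set is small, and hence so is $A_q$ for every $q\in W(U)$.

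Before merging, we refine the factorization. For small $A$, let $C_A=\{q:A_q=A\}$. Let $\eta$ be the least positive value of any weight, and for $\ell\in\Omega$ put
\[
\alpha'_\ell=\alpha_\ell-\eta\sum_{A\text{ small},\ \ell\in A}\one_{C_A}.
\]
This is nonnegative, because the sets $C_A$ are disjoint and $\alpha_\ell\ge\eta$ on $C_A$ when $\ell\in A$. For the pairs under consideration,
\[
\sum_{\ell\in\Omega}\phi_\ell\alpha_\ell=\sum_{\ell\in\Omega}\phi_\ell\alpha'_\ell+\sum_{A\text{ small}}\Bigl(\eta\sum_{\ell\in A}\phi_\ell\Bigr)\one_{C_A}.
\]
This is a factorization of rank at most $r+R\le2R-1$. A pair has positive sensitivity to the direction $\one_{C_A}$ exactly when $A$ meets $D$.

For each fingerprint $U$, let $T_U$ consist of the directions $\one_{C_{A_q}}$ with $q\in W(U)$. The intersection of their zero-sets avoids $W(U)$, so it has mass at most $\beta$. By Lemma~\ref{lem:viable}(c), each pair has positive sensitivity to all directions in some $T_U$. Lemma~\ref{lem:merge} now gives a contribution of at most $2R\cdot R\beta^m$.

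Combine the two factorizations and let $m\ge40k\sqrt r\ln(2r)$. Since $40\ln(4/3)>11$,
\[
(r+1)re^{-m\tau}+2R^2(3/4)^{m/k}\le(2r)^{-38}+2(2r)^{-3\sqrt r}\le\tfrac12 .\qedhere
\]
\end{proof}

\subsection{Minimal factorizations (Proposition~\ref{prop:minimal})}
\begin{proof}
Apply Lemma~\ref{lem:realize} to the family of all singletons. A sample fails exactly when all its queries are equal, so $p_m=M^{1-m}$.

A minimal factorization has at most $M$ directions. By Lemma~\ref{lem:realize}(b), each query has weight zero in at least $M-1$ of them. Each row of $E$ is nonzero, so each query has exactly one positive weight. Two queries $q\ne q'$ cannot share that direction: their rows would be positive multiples of each other, whereas $\cQ\setminus\{q\}$ is a support. There are therefore exactly $M$ directions, each supported on one query, and every $\rho_\ell$ equals $1-1/M$.
\end{proof}

\subsection{Down-sets (Corollary~\ref{cor:down})}
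\begin{proof}
Since $p_E\le1$, the upper bound is trivial for $p_c\ge1/2$ and large $C$. Assume $p_c<1/2$. From $\emptyset\in\mathcal D$ we get $(1-p_c)^M\le1/2$, and so $Mp_c\ge1/2$. Apply Lemma~\ref{lem:realize} with $\cQ=X$ and $\cI=\mathcal D$, and let $\Pi$ be uniform.

A Poisson sample of mean size $4Mp_c$ contains each element independently with probability $1-e^{-4p_c}\ge1-(1-p_c)^2$. It dominates the union of two independent $p_c$-random sets, so it lies in $\mathcal D$ with probability at most $1/4$. By \eqref{eq:poisson}, $k=\lceil8Mp_c\rceil\le10Mp_c$ satisfies $p_k\le1/2$.

Take the family $\cS$ of \eqref{eq:kraft} with $\delta=1/2$. The complement of each member of $\mathcal D$ is a support, so each member of $\mathcal D$ lies in $X\setminus S$ for some $S\in\cS$. Moreover $|S|/M\ge1-2^{-1/(2k)}\ge1/(4k)$. For $p=(\Lambda+4k\ln(2K))/M$, it follows that $\sum_{S\in\cS}e^{-p|S|}\le1/2$, and hence $p_E\le p$. Here $K=6(1+x)^{2k}$ and $k\ln(1+x)\ge\ln(1+\sqrt{M\ln2})\ge1/2$. Thus $p=O(k^2\ln(1+x)/M)$. Since $x\le1/(p_c\sqrt M)$, the upper bound follows.

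For the lower bound, fix $N=\lfloor M/2\rfloor\ge M/3$ disjoint pairs in $X$, and let $\mathcal D$ consist of the sets that contain no complete pair. Then $(1-p_c^2)^N=1/2$, so $p_c\le\sqrt{\ln2/N}$. A set $Z$ contains at most a $2^{-|X\setminus Z|}$ fraction of the $2^N$ maximal members of $\mathcal D$. Every covering family therefore has $\sum_Z2^{-|X\setminus Z|}\ge1$, which gives $p_E\ge1/2$. Hence $p_E/p_c\ge\frac12\sqrt{M/(3\ln2)}\ge\frac13\sqrt M$.
\end{proof}

\end{document}
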